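\documentclass[aps,pra,onecolumn]{revtex4}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\tr}{{\rm tr}\,}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\pr}[1]{|#1\rangle\langle #1|}
\newcommand{\ev}[2]{\langle #1|#2|#1\rangle}

\begin{document}
\title{Collective measurements vs classical feedback in mixed state estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine how much classical feedback is needed to estimate a mixed state of fixed dimension $d$ from $N$ copies with infidelity of order $1/N$, when at most $t$ copies are measured jointly. On average over the Bures prior, the best error with $K$ possible feedback messages is of order $1/N+(NK^{1/(d-t)})^{-3/4}$ for $t\le d-2$, of order $1/N+(NK\ln N)^{-3/4}$ for $t=d-1$, and of order $1/N$ for $t\ge d$. To leading order, each additional copy up to $t=d$ thus replaces $\frac13\log_2N$ bits. If the expected error must be of order $1/N$ for every state, the cost is $\lfloor d^2/4\rfloor\log_2N$ bits for $t=1$ and $\lfloor(d-1)^2/4\rfloor\log_2(N/t)$ bits for $2\le t\le N$, up to $O(\log\log N)$ bits.
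\end{abstract}

\maketitle

\section{Introduction}

The accuracy with which a density matrix can be inferred from $N$ copies depends on what the laboratory is able to do with them. Two abilities stand out. One is to measure several copies jointly. The other is to feed earlier outcomes back into the choice of later measurements. Both are costly, and one would like to know at what rate one can be traded for the other.

Bagan, Baig, Mu\~noz-Tapia and Rodriguez \cite{source} compared the two extremes for qubits drawn from the Bures prior. The optimal collective measurement gave an average infidelity of order $1/N$. Two fixed local measurements on equatorial states gave only $N^{-3/4}$, and the authors conjectured that classical communication does not improve this exponent. It was later shown that it does: one adaptive step restores the rate $1/N$, although with a larger coefficient than the collective one \cite{separable} (see also \cite{gm,mahler}). In any dimension, adaptive measurements on single copies reach this rate for every state up to logarithms, while non-adaptive ones do not \cite{chlls,fo}. For qubits there is also a fixed two-copy measurement whose Fisher information is proportional to the Bures metric at every state \cite{zh}. More recent work has found how the number of copies depends on the dimension and on the size of the jointly measured blocks \cite{cll,psw,keskin,nz} and, for Gaussian states, on the number of adaptive rounds \cite{loglog}. To our knowledge, none of these works determines how much information has to be fed back.

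We answer this question for every fixed dimension $d$ and every block size $t$. Table~\ref{table} summarizes the result. For the Bures prior on the whole state space we obtain the order of the optimal error for every amount of feedback (Theorem~\ref{thm:av}). If $t<d$, the exponent $3/4$ of Ref.~\cite{source} survives any number of adaptive rounds as long as the number of bits per block is bounded. Reaching $1/N$ takes about $\frac13(d-t)\log_2N$ bits, and they can be sent in a single message.

In the worst case the exchange is quite different (Theorem~\ref{thm:worst}). A second copy removes exactly one dimension from the problem, and larger blocks only replace $N$ by $N/t$. For $d\ge3$, a scheme with bounded feedback must therefore measure a constant fraction of all the copies jointly if its error is to be of order $1/N$ for every state.

\begin{table}[h]
\begin{tabular}{c|c|c|c}
 & Bures average, total or per block & worst case, total & worst case, per block\\ \hline
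$t=1$ & $\frac13(d-1)\log_2N$ & $\lfloor d^2/4\rfloor\log_2N$ & $(d-1)\log_2N$\\
$t\ge2$ & $\frac13\max(d-t,0)\log_2N$ & $\lfloor(d-1)^2/4\rfloor\log_2(N/t)$ & $(d-2)\log_2(N/t)$
\end{tabular}
\caption{Bits of feedback that are necessary and sufficient for an error $O(1/N)$ at fixed $d$, up to $O(\log\log N)$.}\label{table}
\end{table}

\section{Bures Metric and Feedback}

We consider the following schemes. The copies of a state $\rho$ on $\CC^d$, $d\ge2$, are divided in advance into blocks of at most $t$ copies. The blocks are measured one after another, and no quantum system is carried between them. The generalized measurement (POVM) on a block may be any function of the earlier outcomes. The whole record of outcomes is available for the final guess $\sigma$. We write sums over outcomes even when they are continuous. A POVM chosen at random from a fixed distribution counts as one POVM.

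We quantify feedback by two numbers:
\begin{itemize}
\item $M$ is the largest number of different POVMs that can be applied to any one block;
\item $K$ is the number of different sequences of POVMs that can occur in the whole experiment.
\end{itemize}
Clearly $M\le K$, and $K=1$ means no feedback. An apparatus that receives at most $m$ bits in total, in self-delimiting messages at prearranged times, has $K\le2^m$. Conversely, a scheme with $L$ rounds of feedback can be run with $\log_2K+L$ bits, by giving each message a Shannon code weighted by the number of its continuations. Shared randomness is free: our lower bounds are Bayesian and hold for each value of a random seed.

The fidelity is $F=(\tr\sqrt{\sigma^{1/2}\rho\,\sigma^{1/2}})^2$, and the error $E(\rho)$ is the expectation of $1-F$ over the outcomes. The symbols $\lesssim$, $\gtrsim$, $\asymp$ and $O(\cdot)$ hide constants that depend only on $d$. The same holds for the constants $c$ and $C$, whose values may change from line to line.

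For positive semidefinite matrices of any trace, the Bures distance $b(A,A')$ is the minimum of $\|g-g'\|_2$ over all factorizations $A=gg^\dagger$, $A'=g'g'^\dagger$ \cite{bjl}. For states $b^2=2-2\sqrt F$, so that $1-F\asymp b^2$. The definition gives, for any unit vector $\psi$,
\begin{equation}\label{basic}
b^2(A_1+A_2,A_1'+A_2')\le b^2(A_1,A_1')+b^2(A_2,A_2'),\qquad
\bigl|\ev{\psi}{A}^{1/2}-\ev{\psi}{A'}^{1/2}\bigr|\le b(A,A').
\end{equation}
Let $\alpha_a,\alpha_c'$ be the eigenvalues of $A,A'$ in decreasing order, with eigenvectors $u_a,u_c'$. Then
\begin{equation}\label{hell}
b^2(A,A')\le\|\sqrt A-\sqrt{A'}\|_2^2=\sum_{a,c}(\sqrt{\alpha_a}-\sqrt{\alpha_c'})^2|\langle u_a|u_c'\rangle|^2\le\|A-A'\|_1,
\end{equation}
where the last step is the Powers--St\o rmer inequality. Since $(\alpha_a-\alpha_c')\langle u_a|u_c'\rangle=\langle u_a|A-A'|u_c'\rangle$, it follows that
\begin{equation}\label{pert}
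b^2(A,A')\lesssim\frac{\|A-A'\|^2}{\alpha_k}+\max_{a,c>k}(\sqrt{\alpha_a}-\sqrt{\alpha_c'})^2\qquad\text{if }\|A-A'\|\le\alpha_k/2.
\end{equation}
For $D>0$ with eigenvalues $\delta_a$, put $\|Y\|_D^2=\sum_{a,c}|Y_{ac}|^2/(\delta_a+\delta_c)$ in the eigenbasis of $D$. The sum in \eqref{hell} is at most the quadratic form of the inverse of the map $Y\mapsto AY+YA'$, evaluated at $A-A'$. Inversion reverses the operator order, and so
\begin{equation}\label{Dnorm}
b^2(A,A')\le4\|A-A'\|_D^2\qquad\text{if }A,A'\ge D/4.
\end{equation}

We denote the eigenvalues of $\rho$ by $x_1\ge\dots\ge x_d$, and write $X_i=x_1\cdots x_i$, $X_0=1$. Under the Bures prior the eigenbasis is Haar distributed, and the density of $x_2,\dots,x_d$ is proportional to \cite{hall}
\begin{equation}\label{prior}
\prod_ix_i^{-1/2}\prod_{i<j}\frac{(x_i-x_j)^2}{x_i+x_j}\ \lesssim\ x_d^{-1/2}\prod_{i=2}^{d-1}x_i^{\,d-i-1/2}.
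\end{equation}
The average of $E(\rho)$ over this prior is denoted by $\bar E$.

Our lower bounds start from the two-point method \cite{tsybakov}. Every guess obeys $b^2(\rho,\sigma)+b^2(\rho',\sigma)\ge b^2(\rho,\rho')/2$. Hence $E(\rho)+E(\rho')\gtrsim b^2(\rho,\rho')$ whenever the two distributions of the record have relative entropy $O(1)$.

\section{Measurements on a Block}

The difficulty in reaching $1/N$ lies in the small eigenvalues of $\rho$, which are hidden by the statistical noise of the large ones. In this section we show that a block of $t$ copies can remove $t-1$ dimensions of this background without knowing them, and that it cannot remove more.

For $S\subset\{1,\dots,d\}$, let $\rho_S$ be the corresponding principal submatrix and $\Delta_S=\det\rho_S$, with $\Delta_\emptyset=1$. Let $R_S$ be the Schur complement of $\rho_S$. It acts on the remaining coordinates, and we extend it by zeros when needed. The matrix $B_S=\Delta_SR_S$ is a polynomial in $\rho$, and so it is defined even when $\Delta_S=0$. For a unit vector $u$ supported outside $S$, $\ev{u}{B_S}$ is the determinant of the compression of $\rho$ to $\CC^S\oplus\CC u$. If $|S|=i$ and $\Delta_S>0$, then $\rho-R_S$ is positive and has rank $i$. Interlacing and Weyl's inequality give
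\begin{equation}\label{interlace}
\Delta_S\le X_i,\qquad\|B_S\|\le X_{i+1},\qquad k\text{th largest eigenvalue of }R_S\ge x_{i+k}.
\end{equation}
The determinants above can be measured by a quantum $U$-statistic \cite{gb}.

\begin{lemma}\label{lem:minor}
Let $p$ be the determinant of the compression of $\rho$ to a given subspace of dimension $i\le t$. There is a $t$-copy measurement that, repeated on $m\ge t$ copies in all, estimates $\sqrt p$ with mean square error
\[
\lesssim\frac1m\sum_{r=1}^it^{1-r}X_{i-r}.
\]
This is always $\lesssim1/m$, and it is $\lesssim X_{i-1}/m$ if $i=1$ or $x_{i-1}\gtrsim1/t$.
\end{lemma}

\begin{proof}
Let $y_1,\dots,y_i$ be the eigenvalues of the compression. For $I\subset\{1,\dots,i\}$ let $y_I=\prod_{l\in I}y_l$, and let $a_I$ be the normalized Slater determinant of the corresponding eigenvectors. The projector $O$ onto $a_{\{1,\dots,i\}}$ depends only on the subspace, and $\tr O\rho^{\otimes i}=p$. We measure the average of $O$ over all sets of $i$ copies in the block.

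The partial expectation of $O$ in $i-r$ copies of $\rho$ is $O_r=\binom ir^{-1}\sum_{|I|=r}y_{I^c}\pr{a_I}$. Two sets that share $r\ge1$ copies therefore contribute
\[
\tr\rho^{\otimes r}O_r^2\le\sum_{|I|=r}y_Iy_{I^c}^2\lesssim pX_{i-r}
\]
to the second moment. Such pairs form a fraction $O(t^{-r})$ of all pairs, and disjoint pairs contribute $p^2$. The variance is thus $\lesssim p\sum_rt^{-r}X_{i-r}$. Let $\hat p$ be the mean over $\lfloor m/t\rfloor$ blocks. For $p>0$ use $(\max(\hat p,0)^{1/2}-p^{1/2})^2\le(\hat p-p)^2/p$. For $p=0$ the variance vanishes.
\end{proof}

A block of $t$ copies thus gives access to a Schur complement of dimension $d-t+1$, whose rays form a projective space of complex dimension $d-t$. The next lemma is the converse. For unit vectors $v\in(\CC^d)^{\otimes t}$ and $\psi\in\CC^d$, let $v_k$ be the component of $v$ with exactly $k$ factors along $\psi$ and the others in $\psi^\perp$. Put $p_k=\|v_k\|^2$. We shall see that $p_1^2/p_0$ (with $0/0=0$) bounds the information that the outcome $v$ carries about a small eigenvalue with eigenvector $\psi$.

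\begin{lemma}\label{lem:tail}
Let $q=d-t\ge1$. For every unit vector $v$, every $\Lambda>0$ and Haar distributed $\psi$,
\[
\Pr[p_1^2/p_0>\Lambda]\lesssim\Lambda^{-q}.
\]
\end{lemma}

\begin{proof}
It suffices to show that
\begin{equation}\label{volume}
\Pr[p_0\le\alpha,\ p_1\ge\beta]\lesssim(\alpha/\beta)^q,
\end{equation}
and to sum over the ranges $2^{-i-1}<p_1\le2^{-i}$ with $\alpha=4^{-i}/\Lambda$. We may assume that $\alpha/\beta$ is below a small constant.

For $u\perp\psi$ let $T_u=\sum_a(|u\rangle\langle\psi|)_a$, where $a$ labels the copies. The commutator $[T_u^\dagger,T_u]=\sum_a(\|u\|^2\pr\psi-\pr u)_a$ gives
\[
\|T_uv_1\|^2\ge p_1\|u\|^2-\sum_a\ev{v_1}{(\pr u)_a}.
\]
The last sum is a positive quadratic form in $u\in\psi^\perp$ with trace $(t-1)p_1$. At most $t-1$ of its eigenvalues exceed $(1-1/t)p_1$. Hence
\begin{equation}\label{rank}
\|T_uv_1\|^2\ge p_1\|u\|^2/t\quad\text{on a subspace of $\psi^\perp$ of dimension }q.
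\end{equation}

By symmetry we may work in the chart $\psi\propto(z,1)$, with $z$ in the unit polydisc of $\CC^{d-1}$. There the Haar and Lebesgue measures are comparable. The linear map $L_z(x',x_d)=x'-x_dz$ annihilates $\psi$, and its singular values on $\psi^\perp$ lie in $[1,\sqrt d]$. Therefore $f(z)=L_z^{\otimes t}v$ is a vector of holomorphic polynomials of degree at most $t$, with $\|f\|^2\asymp p_0$.

Differentiate $f$ in the direction $L_zu$, where $u\perp\psi$. The components $v_k$ with $k\ge2$ contribute nothing, $v_0$ contributes $O(\sqrt{p_0}\|u\|)$, and $v_1$ contributes $-\psi_dL_z^{\otimes t}T_uv_1$, where $|\psi_d|\ge d^{-1/2}$. By \eqref{rank}, on the event in \eqref{volume} the Jacobian matrix of $f$ has $q$ singular values $\gtrsim\sqrt\beta$. One of its $q\times q$ minors then has modulus $\gtrsim\beta^{q/2}$.

There are boundedly many minors. Fix one, and fix the coordinates of $z$ that it does not involve. We obtain a polynomial map $\CC^q\to\CC^q$. On the set under consideration its real Jacobian is $\gtrsim\beta^q$, and its values lie in a ball of volume $O(\alpha^q)$. By B\'ezout's theorem a point has at most $t^q$ nondegenerate preimages. The change of variables formula bounds the volume of the set by $O((\alpha/\beta)^q)$. Integration over the fixed coordinates proves \eqref{volume}.
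\end{proof}

\section{Results}

\subsection{Bures average}

\begin{theorem}\label{thm:av}
For $N\ge2$ and integers $t,k\ge1$ define
\[
\Phi(k)=\frac1N+\begin{cases}(Nk^{1/(d-t)})^{-3/4},&t\le d-2,\\ (Nk\ln N)^{-3/4},&t=d-1,\\ 0,&t\ge d.\end{cases}
\]
Every scheme with blocks of at most $t$ copies and $M\le k$ has $\bar E\gtrsim\Phi(k)$. There is such a scheme with $K\le k$, using at most one message, that has $\bar E\lesssim\Phi(k)$. The constants depend only on $d$.
\end{theorem}

In particular, sending $\log_2k$ bits before every block is no better, up to a constant factor, than sending them once.

\begin{proof}[Proof of the lower bound]
Write $\rho_\mu=(1-\mu)\tau+\mu\pr\psi$, with $\tau$ a state on $\psi^\perp$. Restrict the spectrum of $\tau$ to a small neighborhood of a fixed simple positive spectrum, and $\mu$ to a small fixed interval $(0,\mu_0)$. By \eqref{prior}, the prior dominates a constant times $\mu^{-1/2}d\mu$ times a probability distribution of $(\psi,\tau)$ in which $\psi$ is Haar distributed.

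For $\mu\asymp\mu_0$, the states $\rho_\mu$ and $\rho_{\mu+c/\sqrt N}$ commute, have relative entropy $O(1/N)$, and satisfy $b^2\gtrsim1/N$. This gives $\bar E\gtrsim1/N$ for every measurement.

Now let $q=d-t\ge1$. We compare $\rho_\mu$ with $\rho_{4\mu}$ for $\mu\in[\theta,2\theta]$, where $\theta<\mu_0/8$. By \eqref{basic} their squared distance is at least $\theta$. A POVM on fewer than $t$ copies can be viewed as one on $t$ copies. We may also refine it into elements $w\pr v$, of total weight $\sum w=d^t$, since this only increases divergences. The function $p(\mu)=\ev v{\rho_\mu^{\otimes t}}$ satisfies
\[
p(\mu)\asymp\sum_{i\ge0}\mu^ip_i,\qquad|p(4\mu)-p(\mu)|\lesssim\mu p_0+\sum_{i\ge1}\mu^ip_i .
\]
The terms with $i\ge2$ add up to $O(\min\{\mu^2,p(\mu)\})$. The $\chi^2$ divergence of the outcomes, and hence their relative entropy, is therefore $\lesssim\theta^2[1+I(\psi)]$, where
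\[
I(\psi)=\sum w\min\{p_1^2/p_0,\,1/\theta\}.
\]
For a set $\mathcal A$ of Haar measure $|\mathcal A|$, Lemma~\ref{lem:tail} gives
\[
\int_{\mathcal A}I\,d\psi\lesssim\int_0^{1/\theta}\min\{|\mathcal A|,\Lambda^{-q}\}\,d\Lambda\lesssim\begin{cases}|\mathcal A|^{1-1/q},&q\ge2,\\ \ln(1/\theta),&q=1.\end{cases}
\]

A block admits at most $k$ POVMs, with functions $I_1,\dots,I_k$. Partition the vectors $\psi$ according to which $I_l$ is largest. By concavity, $\int\max_lI_l\,d\psi\lesssim J$, where $J=k^{1/q}$ for $q\ge2$ and $J=k\ln(1/\theta)$ for $q=1$. By the chain rule, whatever the feedback, the relative entropy of the whole record is $\lesssim\theta^2\sum_{\rm blocks}(1+\max_lI_l)$. Markov's inequality bounds this by $O(N\theta^2J)$ for half of the vectors $\psi$.

Take $\theta=c(Nk^{1/q})^{-1/2}$ if $q\ge2$. If $q=1$ we may assume $k\le N$, and we take $\theta=c(Nk\ln N)^{-1/2}$. In both cases $N\theta^2J\lesssim1$. The intervals $[\theta,2\theta]$ and $[4\theta,8\theta]$ carry prior density $\gtrsim\theta^{-1/2}$. Integrating the two-point bound gives $\bar E\gtrsim\theta^{3/2}$.
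\end{proof}

\begin{proof}[Proof of the upper bound]
\emph{First stage.} Half of the copies undergo fixed single-copy tomography. Linear inversion and projection onto the states give $\sigma_0$. The variable $Z=1+\sqrt N\|\sigma_0-\rho\|$ has bounded fourth moment, uniformly in $\rho$. Let $j=\min(t,d)-1$, and let $S$ maximize $\Delta_S(\sigma_0)$ among the sets of size $j$. The set $S$ is not transmitted. The apparatus gives each set of size $j$ an equal share of the second half of the copies, and only the share of $S$ is used in the guess.

Suppose that $\sigma_0$ and a state $\sigma$ both lie within $\epsilon$ of $\rho$ in operator norm. Let $\beta,\beta'$ be the smallest eigenvalues of $B=B_S(\rho)$ and $B'=B_S(\sigma)$, as matrices of size $d-j$. We claim that
\begin{equation}\label{stable}
b^2(\rho,\sigma)\lesssim\frac{\epsilon^2}{x_{d-1}}+\frac{(\sqrt\beta-\sqrt{\beta'})^2}{X_j}.
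\end{equation}
If $\epsilon>cx_{d-1}$, the first term alone suffices by \eqref{hell}. From now on we assume $\epsilon\le cx_{d-1}$, with $c$ small. For $j=0$ the claim is \eqref{pert}.

For $j\ge1$, the principal minors of size $j$ of $\sigma_0$ add up to at least $X_j(\sigma_0)\asymp X_j$. Thus $\Delta_S(\sigma_0)\asymp X_j$, and by interlacing $(\sigma_0)_S\gtrsim x_j$. The same then holds for $\rho$ and $\sigma$, and $\Delta_S(\sigma)/\Delta_S(\rho)=1+O(\epsilon/x_j)$. Now $\ev u{R_S}=\min_{y\in\CC^S}\ev{u+y}\rho$. By Cramer's rule the minimizer has norm $O(\|u\|)$, because no minor of size $j$ exceeds $X_j$. The same is true for $\sigma$, so $\|R_S(\rho)-R_S(\sigma)\|\lesssim\epsilon$.

Split both states as $(\rho-R_S)+R_S$ and use \eqref{basic}. The first parts have rank $j$ and nonzero eigenvalues $\gtrsim x_j$, so by \eqref{pert} they contribute $O(\epsilon^2/x_j)$. By \eqref{pert} and \eqref{interlace}, the second parts contribute
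\[
\lesssim\epsilon^2/x_{d-1}+\bigl(\sqrt{\beta/\Delta_S(\rho)}-\sqrt{\beta'/\Delta_S(\sigma)}\bigr)^2.
\]
Since $\beta/\Delta_S(\rho)\lesssim x_j$, this proves \eqref{stable}.

Put $G=1/(X_{d-2}^2x_{d-1})$. As $x_1\ge1/d$, it is integrable against the product over $2\le i\le d-1$ in \eqref{prior}.

\emph{Second stage for $t\ge d$.} Here $\beta=\det\rho$. Estimate $\sqrt{\det\rho}$ by Lemma~\ref{lem:minor}, obtaining $\hat s$. Let the guess minimize $\max\{\|\sigma-\sigma_0\|,|\sqrt{\det\sigma}-\hat s|\}$. Apply \eqref{stable} with $\epsilon$ equal to twice the value of this maximum at $\sigma=\rho$. We get $E(\rho)\lesssim G/N$, without any feedback.

\emph{Second stage for $q=d-t\ge1$.} We may assume $k\le N^{q/3}$. The rays in $\CC^{q+1}$ have a net of at most $k$ points, with accuracy $\eta=\min(1,Ck^{-1/q})$ in the squared sine of the angle. Let $\phi_0$ be a lowest eigenvector of $B_S(\sigma_0)$, with eigenvalue $\beta_0$. The message is the net point $u_0$ nearest to $\phi_0$.

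On each block the apparatus picks a unit vector $u$ and tests the Slater determinant of $\CC^S\oplus\CC u$. The test clicks with probability $\ev uB$. Put $a=\beta_0+N^{-1/2}$ and $s=1-|\langle u|\phi_0\rangle|^2$. Since $B_S$ is Lipschitz in the state and $\|B\|\le1$, we have $\ev uB\lesssim Z(a+s)$. In the data analysis a click receives a weight $w(u)$ of mean one. The choices are as follows.
\begin{itemize}
\item For $q\ge2$: $u=u_0$, $w=1$, and $h(a)=a+\eta$.
\item For $q=1$: $u$ is uniform in the cap around $u_0$ of Haar measure $\eta'=\min(1,4\eta)$. This cap contains $\{s\le\eta\}$. Put $h(a)=\eta/\ln(1+\eta/a)$, and take $w=\eta'h/[\eta(a+s)]$ for $s\le\eta$ and $w=0$ otherwise. The mean of $w$ is one because $s$ is uniform on $[0,1]$ under Haar measure.
\end{itemize}
In both cases $\omega=\EE_u[w\pr u]$ is a state with $1-\ev{\phi_0}\omega\le h$, and $\EE_u[w^2(a+s)]\lesssim h$. Given the first stage, the weighted click frequency $\hat p$ therefore has mean $\tr\omega B$ and variance $\lesssim Zh/N$.

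The guess is a state that minimizes
\[
\max\bigl\{\|\sigma-\sigma_0\|,\ |\tr\omega B_S(\sigma)-\hat p|/\sqrt h\bigr\}.
\]
Let $\epsilon$ be twice the value of this maximum at $\sigma=\rho$. Then $\EE[Z\epsilon^2]\lesssim1/N$, $\|\sigma-\rho\|\le\epsilon$, and $|\tr\omega(B'-B)|\le\epsilon\sqrt h$.

By \eqref{interlace}, the second lowest eigenvalue of $B$ is at least $\gamma=\Delta_Sx_{d-1}$. If $\beta\ge\gamma/2$, then $(\sqrt\beta-\sqrt{\beta'})^2\lesssim\epsilon^2/\gamma$. Otherwise $B$ has a gap of at least $\gamma/2$, so the lowest eigenvectors $\phi,\phi'$ of $B,B'$ lie within an angle $O(\epsilon/\gamma)$ of $\phi_0$. Their projectors are then within $O(\sqrt h+\epsilon/\gamma)$ of $\omega$ in trace norm. From $\ev{\phi'}{B'-B}\le\beta'-\beta\le\ev\phi{B'-B}$ we get $|\beta'-\beta|\lesssim\epsilon\sqrt h+\epsilon^2/\gamma$. In either case
\begin{equation}\label{beta}
(\sqrt\beta-\sqrt{\beta'})^2\lesssim\epsilon^2/\gamma+\min\{\epsilon\sqrt h,\ \epsilon^2h/\beta\}.
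\end{equation}

Let $\eta_*=\eta$ for $q\ge2$ and $\eta_*=\eta/\ln N$ for $q=1$. The function $h$ is increasing, $h(a)/a$ is decreasing, and $h(a)\le a+\eta$. Also $a\lesssim Z(\beta+N^{-1/2})$ and $\eta\gtrsim N^{-1/3}$. Hence $h\lesssim Z(\beta+\eta_*)$ if $\beta\le N^{-2/5}$, and $h\lesssim Z(\beta+\eta)$ always. Finally, $\beta\gtrsim X_jx_d$ by \eqref{interlace}, and $j\le d-2$. Combining \eqref{stable} with \eqref{beta} and taking expectations, we obtain
\begin{equation}\label{pointwise}
E(\rho)\lesssim G\left[\frac1N+\min\Bigl\{\theta,\frac{\theta^2}{x_d}\Bigr\}+\frac{\eta}{N\max(x_d,N^{-2/5})}\right],\qquad\theta=\sqrt{\eta_*/N}.
\end{equation}
The integral of the bracket against $x_d^{-1/2}dx_d$ is $\lesssim1/N+\theta^{3/2}+\eta N^{-4/5}$. The last term is $O(\theta^{3/2})$, and so $\bar E\lesssim\Phi(k)$.
\end{proof}

For qubits measured one at a time, the threshold given by Theorem~\ref{thm:av} is also where the coefficient $9/4$ becomes available. This is the best coefficient for separable measurements \cite{gm,separable}.

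\begin{corollary}
Let $d=2$ and $t=1$. If $M=o(N^{1/3}/\ln N)$, then $N\bar E\to\infty$. If $k\ln N/N^{1/3}\to\infty$, there are schemes with $K\le k$ and $\limsup N\bar E\le9/4$.
\end{corollary}

\begin{proof}
The first claim is contained in Theorem~\ref{thm:av}. For the second, fix a small $\delta>0$. With $\sqrt N$ copies, locate $\rho$ within $\delta^2$, except with probability $o(1/N)$.

If the estimated $x_2$ is below $2\delta$, run the scheme above with at most $k/2$ messages. Integrating \eqref{pointwise} over $x_2<3\delta$ gives a contribution $O(\sqrt\delta/N)+o(1/N)$.

Otherwise send the nearest point of a finite $\delta^2$-net of the Bloch ball. Divide the remaining copies equally among three orthogonal axes, the first one along that point, and use linear inversion. Let $r_i$ be the components of the true Bloch vector, of length $r$. Their estimates have variances $3(1-r_i^2)/N$ to leading order. The second order expansion of $F$ gives
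\[
NE(\rho)=\frac34\Bigl[3-r^2+\sum_i\frac{r_i^2(1-r_i^2)}{1-r^2}\Bigr]+o(1)=\frac94+O(\delta)+o(1),
\]
because $r_2,r_3=O(\delta^2)$ and $1-r^2\gtrsim\delta$. Now let $\delta$ tend to zero slowly.
\end{proof}

\subsection{Worst case}

Under the Bures prior the dominant difficulty comes from states with one small eigenvalue. A guarantee for every state must also cover many small eigenvalues, of different sizes.

\begin{theorem}\label{thm:worst}
Let $1\le t\le N$. Put $n=d$ if $t=1$, and $n=d-1$ if $t\ge2$.

(a) For every $\xi>0$ there is $\kappa>0$, depending only on $\xi$ and $d$, such that every scheme with blocks of at most $t$ copies and $\sup_\rho E(\rho)\le\xi/N$ satisfies
\[
M\ge\kappa\,(N/t)^{n-1},\qquad K\ge\kappa\,(N/t)^{\lfloor n^2/4\rfloor}.
\]

(b) There is a scheme with blocks of at most $t$ copies and $O(1+\ln\ln(3N/t))$ rounds for which
\[
\sup_\rho E(\rho)\lesssim\frac1N,\qquad M\lesssim(N/t)^{n-1},\qquad K\lesssim(N/t)^{\lfloor n^2/4\rfloor}[\ln(3N/t)]^C.
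\]
The constants in (b) depend only on $d$.
\end{theorem}

The proofs are given in Appendices~\ref{app:lower} and \ref{app:upper}. The exponents have a simple origin. A single-copy apparatus must be told the approximate kernel of $\rho$ to within an angle $N^{-1/2}$, and the largest Grassmannian of $\CC^d$ has complex dimension $\lfloor d^2/4\rfloor$. With two copies, antisymmetrization removes the leading eigenvector, whose eigenvalue is at least $1/d$. A further eigenvector can be removed in this way only if it is actually populated in the block. This fails when its eigenvalue is well below $1/t$. The remaining $d-1$ dimensions must then be resolved by feedback, between the scales $1/t$ and $1/N$.

For qubits and $t\ge2$ no feedback is needed at all, since $G\le2$ in the scheme for $t\ge d$ above. This agrees with Ref.~\cite{zh}. For $d\ge3$, part (a) shows that bounded $M$ forces $t$ to be of order $N$.

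\section{Conclusions}

We have found the exchange rate between joint measurements and classical feedback in the estimation of a mixed state of fixed dimension. Under the Bures prior, every copy added to the block, up to $d$, saves $\frac13\log_2N$ bits to leading order. In the worst case the second copy saves one dimension, and enlarging the block by any further constant factor leaves the leading cost unchanged. The conjecture of Ref.~\cite{source} fails for unrestricted feedback. On the full Bloch ball, however, its exponent $3/4$ is the correct one for all local schemes with bounded feedback per copy.

Several points remain open. We have not tracked the dependence of the constants on $d$. The two bounds on $K$ in Theorem~\ref{thm:worst} differ by $O(\log\log N)$ bits. We have also counted the largest amount of feedback that a scheme may need, and its mean over the Bures prior is a different quantity.

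\appendix

\section{Proof of Theorem \ref{thm:worst}(a)}\label{app:lower}

There is nothing to prove for $n=1$. We choose a large $\Lambda$ depending on $\xi$, and then a small $\delta$ depending on $\Lambda$. Implicit constants do not depend on either. Put $\mu=\Lambda/N$. We may assume $t\mu\le\delta$, since otherwise $N/t$ is bounded and the claim is trivial.

\emph{The prior.} For $t=1$ let $H=\CC^d$. For $t\ge2$ fix a unit vector $|0\rangle$ and let $H$ be its orthogonal complement. Let $W$ be a Haar distributed subspace of $H$ of dimension $k$, where $1\le k\le n-1$. We write $P$ for its projector and $W^\perp$ for its complement in $H$. Define
\[
\rho_0=\lambda P,\quad\lambda=1/k\quad(t=1);\qquad\rho_0=(1-k\lambda)\pr0+\lambda P,\quad\lambda=\delta/t\quad(t\ge2).
\]
The state is $\rho_Y=(\rho_0+\mu Y)/(1+\mu\,\tr Y)$, where $Y$ is uniform among the Hermitian operators on $W^\perp$ with $0\le Y\le2$.

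For $0\le Y\le1$ and a unit vector $\psi\in W^\perp$ we compare $\rho=\rho_Y$ with
\[
\rho'=\rho_{Y+\pr\psi}=(1-\mu')\rho+\mu'\pr\psi,\qquad\mu/2\le\mu'\le\mu.
\]
By \eqref{basic}, $b^2(\rho,\rho')\gtrsim\mu$.

\emph{One block.} Consider a POVM $\{O\}$ on $s\le t$ copies, with probabilities $p,p'$ under $\rho,\rho'$. The function $\varphi(x,p)=x^2/(p+|x|)$ is jointly convex and homogeneous of degree one, hence subadditive. We bound the divergence $\mathcal D=\sum\varphi(p'-p,p)$.

For $u\in H$ let $u^{(a)}$ be the product vector with $u$ in position $a$ and $|0\rangle$ elsewhere. Define $\tilde O$ on $H$ by $\ev u{\tilde O}=\sum_a\ev{u^{(a)}}O$. The operators $\tilde O$ add up to $s$ times the identity. Keeping the terms of $\rho^{\otimes s}$ with one factor in $W$ and all the others along $|0\rangle$, we find $p\ge\frac\lambda2\tr\tilde OP$.

Expanding $\rho'^{\otimes s}$ splits $p'-p$ into three parts.
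\begin{enumerate}
\item The term $[(1-\mu')^s-1]p$, of modulus at most $s\mu p$.
\item The terms with one factor $\mu'\pr\psi$ and all the other factors along $|0\rangle$. They add up to at most $\mu\ev\psi{\tilde O}$.
\item A nonnegative remainder. Its sum over the outcomes is at most $s\mu(s-1)(1-\ev0{\rho'})\lesssim s\mu\delta$, and it is absent if $t=1$.
\end{enumerate}
Decompose each $\tilde O$ as $\sum w\pr u$ with unit vectors $u$. Apply subadditivity, assigning $p/2$ to each of the first two parts. This gives
\[
\mathcal D\le Cs\mu\delta+\mu\sum w|\langle u|\psi\rangle|^2\min\Bigl\{1,\frac{4\mu}{\lambda\|Pu\|^2}\Bigr\}.
\]
Call $u$ \emph{dark} if $\|Pu\|^2\le\varsigma$, where $\varsigma=\mu/(\lambda\delta)\lesssim\Lambda t/(\delta^2N)$. The other vectors contribute at most $4s\mu\delta$.

A sequence of POVMs defines a measure $\nu$ on unit vectors, which collects the weights $w/N$ of all its blocks. It has mass at most $n$ and does not depend on $W$ or $Y$. Along this sequence
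\begin{equation}\label{total}
\sum_{\rm blocks}\mathcal D\le C\Lambda\delta+\Lambda\ev\psi Q,\qquad Q=\int_{\rm dark}\pr u\,d\nu\le1.
\end{equation}

\emph{Blind directions.} Call $W$ \emph{hard} if, for each possible sequence of POVMs, some unit vector $\psi\in W^\perp$ has $\ev\psi Q\le\delta$. We show that if either bound in the theorem fails for a small enough $\kappa$, then for a suitable $k$ the subspace $W$ is hard with probability at least $1/2$.

For the bound on $M$ take $k=n-1$. A fixed $u$ is dark with probability at most $\varsigma^{n-1}$. The largest value of $\tr Q$ over all sequences is at most the sum of the dark weights $w/N$ over all blocks and all their POVMs. This sum has mean at most $nM\varsigma^{n-1}$. By Markov's inequality it suffices that $nM\varsigma^{n-1}\le\delta/2$.

For the bound on $K$ take $k=\lfloor n/2\rfloor$ and $l=n-k$. Fix a sequence, and suppose that $\ev\psi Q>\delta$ for all unit $\psi\in W^\perp$. Any subspace of dimension less than $l$ is orthogonal to one such $\psi$. The dark vectors at squared distance at least $\delta/(2n)$ from that subspace therefore have mass at least $\delta/2$.

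Call a tuple $(u_1,\dots,u_l)$ \emph{spread} if each vector is at least this far from the span of the previous ones. Choosing the vectors one by one shows that the spread tuples of dark vectors have $\nu^{\otimes l}$-mass at least $(\delta/2)^l$. On the other hand, a fixed spread tuple consists of dark vectors only if $W^\perp$ is within $C_\delta\sqrt\varsigma$ of its span. Here $C_\delta$ denotes constants that depend on $\delta$ and $d$. The Grassmannian has real dimension $2kl$, so this event has probability at most $C_\delta\varsigma^{kl}$.

By Fubini's theorem and Markov's inequality, our supposition has probability at most $C_\delta\varsigma^{kl}$. Since $kl=\lfloor n^2/4\rfloor$, a union bound over the $K$ sequences proves the claim.

\emph{Likelihood ratios.} The blind direction depends on the record, so we need an estimate that is uniform in $\psi$. Fix a hard $W$ and a $\sqrt\delta$-net of unit vectors of $W^\perp$, of size at most $(C/\delta)^n$. To each sequence assign a net point with $\ev\psi Q\le4\delta$. A record $y$ determines its sequence, and hence a net point $\psi(y)$ that does not depend on $Y$.

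Fix $0\le Y\le1$ and a net point $\psi$, and put $m=\delta^{-1/2}$. In each block $x=p'/p\ge(1-\mu)^t\ge1-\delta$. For such $x$,
\[
x^{-m}\le1-m(x-1)+Cm^2\varphi(x-1,1).
\]
This follows from Taylor's theorem for $x\le2$, and from $x^{-m}\le1$ for $x>2$. Since $\sum_{p=0}p'\le\mathcal D$, we obtain $\sum_{p>0}p\,x^{-m}\le\exp(Cm^2\mathcal D)$.

Let $\mathcal L_\psi$ be the likelihood ratio of the whole record. Conditioning block by block shows that $\mathcal L_\psi^{-m}\exp(-Cm^2\sum\mathcal D)$ has expectation at most one under $\rho_Y$. By \eqref{total},
\[
\Pr[\psi(y)=\psi,\ \mathcal L_\psi<1/e]\le\exp(C\Lambda-\delta^{-1/2}).
\]
For small $\delta$, the sum over the net is at most $1/2$. Write $P_Y(y)$ for the probability of the record. We have shown that $P_{Y+\pr{\psi(y)}}(y)\ge P_Y(y)/e$ with probability at least $1/2$ under $\rho_Y$.

\emph{The error.} Let $\ell(Y,y)$ be the squared Bures distance from $\rho_Y$ to the guess, and let $dY$ be the normalized Lebesgue measure. For each $y$, the translation $Y\mapsto Y'=Y+\pr{\psi(y)}$ preserves $dY$ and maps $\{0\le Y\le1\}$ into $\{0\le Y\le2\}$. Therefore
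\[
\sum_y\int_{0\le Y\le2}P_Y(y)\ell(Y,y)\,dY\ge\frac12\sum_y\int_{0\le Y\le1}\bigl[P_Y(y)\ell(Y,y)+P_{Y'}(y)\ell(Y',y)\bigr]dY\gtrsim\mu.
\]
Averaging over $W$ gives $\sup_\rho E(\rho)\ge c\Lambda/N$, with $c$ independent of $\Lambda$. This is a contradiction if $\Lambda>\xi/c$. \qed

\section{Proof of Theorem \ref{thm:worst}(b)}\label{app:upper}

We may assume that $N/t$ exceeds a large constant. Otherwise we shrink the blocks by a constant factor, the case of bounded $N$ being trivial. The first stage removes the eigenvalues above $1/t$ with fixed measurements. The second estimates the rest by successive refinement, an idea used in adaptive tomography in Refs.~\cite{chlls,fo}. Here it is arranged so that few sequences of measurements can occur.

\emph{First stage.} Use half of the copies to estimate $\ev u{B_S}^{1/2}$ by Lemma~\ref{lem:minor}. Do so for all $S$ with $|S|=i-1$ and $1\le i\le\min(t-1,d)$, and for all vectors $u$ of the form
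\begin{equation}\label{polar}
e_a,\qquad(e_a+e_c)/\sqrt2,\qquad(e_a+\mathrm ie_c)/\sqrt2,
\end{equation}
where $a\ne c$ lie outside $S$. Squaring and polarizing gives estimates $\hat B_S$. Let $s_i$ be the largest error in the square roots at level $i$, and put $z_i=s_i/\sqrt{X_{i-1}}$. Let $\mathcal Z$ be the sum of $z_i^2$ over the levels with $i=1$ or $x_{i-1}\ge c/t$, for a small $c$. Lemma~\ref{lem:minor} gives $\EE\mathcal Z\lesssim1/N$.

For $a\notin S$, one step of Cholesky elimination reads
\[
\Delta_{S\cup\{a\}}=(B_S)_{aa},\qquad R_S=gg^\dagger+R_{S\cup\{a\}},\qquad g=B_Se_a/\sqrt{\Delta_S\Delta_{S\cup\{a\}}}.
\]
We run it on the estimates, starting from $S=\emptyset$ and $\hat\Delta_0=1$. At step $i\le\min(t-1,d)$, let $\hat\Delta_i=(\hat B_S)_{aa}$ be the largest diagonal entry, and put $y_i=\hat\Delta_i/\hat\Delta_{i-1}$. If $y_i<1/(4dt)$, reject the step and stop. Otherwise accept it: let $\hat g_i$ be the projection of $\hat B_Se_a/(\hat\Delta_{i-1}\hat\Delta_i)^{1/2}$ onto the ball of squared radius $C\min_{l\le i}y_l$, and add $a$ to $S$. We write $g_i$ for the true vector $g$ of that step.

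Let $j$ be the final size of $S$. If $t\ge2$ and $j=0$, then $z_1\gtrsim1$. In that case we use no further feedback and guess arbitrarily, at a loss $O(\mathcal Z)$. In every other case $d-j\le n$. The second stage will return an estimate $\hat\Gamma\ge0$ of $\Gamma=B_S/\hat\Delta_j$, with $\tr\hat\Gamma\le\eta_0$. Here $\eta_0=C_0/t$ for a large constant $C_0$, and $\Gamma=\hat\Gamma=0$ if $j=d$. The guess is $\sum_i\hat g_i\hat g_i^\dagger+\hat\Gamma$, normalized. Normalization at most doubles the distance $b$ to $\rho$.

Call step $i$ \emph{accurate} if $s_i<c_1\sqrt{X_i}$, where $c_1$ is a small constant. By \eqref{interlace}, the largest diagonal entry of $B_S$ at that step lies between $\Delta_Sx_i/d$ and $X_i$. By induction, after $i$ accurate accepted steps we have $\Delta_S\ge(4d)^{-i}X_i$, $\hat\Delta_i\asymp X_i$ and $x_i\asymp y_i\gtrsim1/t$. At the next step, accurate or not, $z_{i+1}^2$ is then one of the terms of $\mathcal Z$, and
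\begin{equation}\label{pivot}
y_{i+1}\lesssim x_{i+1}+z_{i+1}^2,\qquad x_{i+1}\lesssim y_{i+1}+z_{i+1}^2.
\end{equation}
If steps $1,\dots,i$ are accurate and accepted, the entries of $\hat B_S$ at step $i$ have errors $O(s_i\sqrt{X_i})$. The vector $g_i$ lies in the ball used above, because $\|g_i\|^2\lesssim x_i$. Hence $\|\hat g_i-g_i\|\lesssim z_i+z_{i-1}$, with $z_0=0$.

We now apply \eqref{basic} in three cases.
\begin{enumerate}
\item Some accepted step is inaccurate, the first being step $i$. Then $x_i\lesssim z_i^2$, and $y_i\lesssim z_i^2$ by \eqref{pivot}. The true remainder before this step has trace $O(x_i)$. Everything in the guess from this step onward has trace $O(y_i)$, since $\eta_0\lesssim y_i$. The loss is $O(\mathcal Z)$.
\item All accepted steps are accurate, but $\tr\Gamma>\eta_0$. Note that $\tr\Gamma\asymp\tr R_S\lesssim x_{j+1}$. For large $C_0$ this excludes $j=t-1<d$, so step $j+1$ was rejected. By \eqref{pivot} and the size of $C_0$, $x_{j+1}\lesssim z_{j+1}^2$. Both $R_S$ and $\hat\Gamma$ have trace $O(x_{j+1})$, and the loss is again $O(\mathcal Z)$.
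\item All accepted steps are accurate and $\tr\Gamma\le\eta_0$. Since $\Gamma=(\Delta_S/\hat\Delta_j)R_S$, we have $b(\Gamma,R_S)\lesssim z_j$. The loss is $O(\mathcal Z+b^2(\Gamma,\hat\Gamma))$.
\end{enumerate}
It remains to obtain $\EE b^2(\Gamma,\hat\Gamma)\lesssim1/N$ in the third case, given the first stage.

\emph{Second stage.} In the third case, Lemma~\ref{lem:minor} estimates $\ev u\Gamma^{1/2}$ from $m\ge t$ copies with mean square error $O(1/m)$. We always replace $u$ by the nearest point of a fixed $\sqrt{t/N}$-net of rays. As $\|\Gamma\|\le\eta_0$, this changes the quantity by $O(N^{-1/2})$. The net has $O((N/t)^{n-1})$ points and there are at most $2^d$ sets $S$, which proves the bound on $M$.

We say that positive definite matrices are within a factor $r$ if $D/r\le D'\le rD$. The logarithm of the least such $r$ is the Thompson metric. Fix a maximal set $\mathcal N$ of positive definite matrices of size $d-j$, no two of which are within a factor $2$.

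Put $\Omega_0=N\eta_0$, $\Omega_l=\Omega_{l-1}^{2/3}$ and $\eta_l=\Omega_l/N$. Let $L$ be the last index with $\Omega_L\ge\Omega_*$, a large constant. Then $L\lesssim\ln\ln(N/t)$. We construct estimates $\Gamma_0=0,\Gamma_1,\dots,\Gamma_L$. For each $l$, let $D_l$ be a point of $\mathcal N$ within a factor $2$ of $\Gamma_l+\eta_l$.

In round $l\ge1$ the apparatus is told $D=D_{l-1}$. For each vector \eqref{polar} formed from the eigenbasis of $D$, we take the median of $\lceil\Omega_l^{1/8}\rceil$ estimates of $\ev u\Gamma^{1/2}$, each from $\lfloor N\Omega_l^{-1/4}\rfloor\ge t$ copies. For large $\Omega_*$, all the rounds together use at most $N/2$ copies. We say that the round succeeds if all these medians have error at most $\zeta_l=C\Omega_l^{1/8}/\sqrt N$. By Chebyshev's and Hoeffding's inequalities it fails with probability $\lesssim\exp(-c\Omega_l^{1/8})$.

Truncate each median at $2\ev uD^{1/2}$, square, and polarize. Define $\Gamma_l$ as the projection of the result, in the norm $\|\cdot\|_D$, onto the convex set
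\[
\mathcal K_l=\{\Gamma'\ge0:\ \tr\Gamma'\le\eta_0,\ \ D/4\le\Gamma'+\eta_{l-1}\le4D\}.
\]
This set always contains $\Gamma_{l-1}$, and $\Gamma\in\mathcal K_1$.

Suppose that $\Gamma\in\mathcal K_l$ and that round $l$ succeeds. Before the projection, the entry $(a,c)$ has error $O(\zeta_l\sqrt{\delta_a+\delta_c})$, where $\delta_a$ are the eigenvalues of $D$. Hence $\|\Gamma_l-\Gamma\|_D\lesssim\zeta_l$. We have $D\gtrsim\eta_{l-1}$ and $\Gamma+\eta_l\gtrsim(\eta_l/\eta_{l-1})D$, so
\[
\|(\Gamma+\eta_l)^{-1/2}(\Gamma_l-\Gamma)(\Gamma+\eta_l)^{-1/2}\|\lesssim\frac{\zeta_l\sqrt{\eta_{l-1}}}{\eta_l}\lesssim\Omega_l^{-1/8}.
\]
For large $\Omega_*$ the left side is at most $1/2$, which implies $\Gamma\in\mathcal K_{l+1}$. Next apply \eqref{Dnorm} to $\Gamma_l+\eta_{l-1}$ and $\Gamma+\eta_{l-1}$, and use $b^2(A,A+\eta)\le d\eta$. We find $b(\Gamma_l,\Gamma)\le r_l$, where $r_l=C\sqrt{\eta_{l-1}}$. This bound also holds for $l=0$ if we put $r_0=r_1$.

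Let $\hat\Gamma=\Gamma_l$ for the largest $l$ such that $b(\Gamma_i,\Gamma_{i-1})\le2r_{i-1}$ for all $1\le i\le l$. If the first $l$ rounds succeed, these tests pass up to $l$. As the radii $r_1,r_2,\dots$ decrease at least geometrically, $b(\hat\Gamma,\Gamma)\lesssim r_l$ whatever happens later. Splitting according to the first failure,
\[
\EE b^2(\hat\Gamma,\Gamma)\lesssim r_L^2+\frac1N\sum_{l=1}^L\Omega_l^{9/4}e^{-c\Omega_l^{1/8}}\lesssim\frac1N.
\]

\emph{Counting the sequences.} The measurements are determined by $S$ and $D_0,\dots,D_L$. The following count holds whether or not the rounds succeed. Let $n'=d-j\le n$. Congruences preserve both the Thompson metric and the measure $(\det D)^{-n'}dD$, so balls of equal radius have equal measure.

Since $\Gamma_l\in\mathcal K_l$, the matrix $D_{l-1}$ is within a factor $12$ of $D_l+\eta_{l-1}$. Given $D_l$, there are therefore $O(1)$ choices of $D_{l-1}$. Moreover $\eta_L/2\le D_L\le4\eta_0$. After rescaling, the number of choices of $D_L$ is at most a constant times the measure of $\{1\le D\le T\}$, where $T=O(N/t)$. In terms of the ordered eigenvalues, this measure is proportional to
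\[
\int\prod_{a<c}(\delta_a-\delta_c)^2\prod_a\delta_a^{-n'}d\delta_a\le\prod_{a=1}^{n'}\int_1^T\delta^{\,n'+1-2a}\frac{d\delta}\delta\lesssim T^{\lfloor n'^2/4\rfloor}\ln T.
\]
Thus $K\lesssim C^L(N/t)^{\lfloor n^2/4\rfloor}\ln(N/t)$, and $C^L$ is bounded by a power of $\ln(N/t)$. \qed

\end{document}
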